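# ON EHRHARD'S INEQUALITY AND THE DEVIATIONS OF ARBITRARY BOUNDED FAMILIES OF SAMPLE MEANS

Claude

*Autonomous unpublished manuscript*

## 1. General Summary

Sethuraman [16] showed, for several families obeying the uniform law of large numbers, that a large deviation of the family has the exponential rate of its worst member. We seek a form of this principle that goes beyond logarithmic accuracy and needs no restriction on the size of the family.

Our main result is that every countable, uniformly bounded family of means of an i.i.d. sample satisfies an approximate form of Ehrhard's Gaussian inequality. The errors are negligible for normal and moderate deviations, provided the sample on one side of the inequality is slightly enlarged. No entropy condition, central limit theorem or uniform law of large numbers is assumed.

It follows that, in these zones, the tail of the supremum is asymptotically an upper envelope of single normal tails. This holds at all large sample sizes under the uniform law of large numbers, and at most sample sizes otherwise. We also prove a companion result for large deviations, valid outside a bounded number of dyadic ranges of the sample size.

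## 2. Introduction and Summary

Let $X_1,X_2,\dots$ be independent with common distribution $\mu$ on a measurable space $\mathcal X$. Let $\mu_n$ be the sample distribution, and write $\nu f=\int f\,d\nu$. Throughout, $\mathcal F$ is a non-empty countable family of measurable functions from $\mathcal X$ to $[0,1]$. Put

$$M_n=\sup_{f\in\mathcal F}\mu_nf,\qquad m_n=EM_n,\qquad \gamma_n=E\sup_{f\in\mathcal F}|\mu_nf-\mu f| .$$

The sequence $m_n$ is non-increasing, because $\mu_{n+1}$ is the average of the sample distributions that omit one observation. Two-sided deviations are covered by passing to the family $\frac12(1\pm(f-\mu f))$. We write $\Phi$ and $\varphi$ for the distribution function and density of a standard normal variable $\xi$. The letter $C$ and the symbol $O$ always refer to absolute constants.

The theorems of [16] have the form

$$\lim_n P\Big\{\sup_f|\mu_nf-\mu f|\ge\epsilon\Big\}^{1/n}=\sup_f\ \lim_n P\{|\mu_nf-\mu f|\ge\epsilon\}^{1/n}. \tag{1}$$

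For a Gaussian family $(Y_f)$ there is an exact principle of the same kind. Ehrhard's inequality [10] says that

$$c\longmapsto\Phi^{-1}\big(P\{Y_f\le c(f)\text{ for all }f\}\big)\quad\text{is concave.} \tag{2}$$

Hence a finite supremum $\sup Y_f$ is distributed as $\psi(\xi)$, with $\psi$ convex and non-decreasing. Its tail at $t$ therefore equals $\sup P\{a+\sigma\xi>t\}$, taken over the supporting lines $a+\sigma x$ of $\psi$.

We ask whether (2) survives for sample means that have no Gaussian limit. For a real function $c$ on $\mathcal F$ let

$$G_n(c)=P\{\mu_nf\le c(f)\text{ for all }f\in\mathcal F\}.$$

**Theorem 1.** *There are absolute constants $\delta_0>0$ and $C$ such that the following holds for every $\mu$ and $\mathcal F$. Let $0<\delta\le\delta_0$ and $R\ge1$, and let $n,k$ be positive integers with*

$$\delta^{-6}R\sqrt n\le k\le\delta^{16}n. \tag{3}$$

*Suppose that $G_n(c_j)\ge\Phi(x_j)$ and $|x_j|\le R$ for $j=0,1$. Then, for $\lambda_0,\lambda_1\ge0$ with $\lambda_0+\lambda_1=1$,*

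$$G_{n+k}\Big(\lambda_0c_0+\lambda_1c_1+\frac{C\delta R}{\sqrt n}\Big)\ \ge\ \Phi(\lambda_0x_0+\lambda_1x_1-C\delta R). \tag{4}$$

The natural scale of a deviation of probability $\Phi(-R)$ is $R/\sqrt n$, so both errors have relative size $\delta$. One may let $\delta\to0$ whenever $R\sqrt n\ll k\ll n$. Thus the theorem covers the whole range $R=o(\sqrt n)$.

Let $q_n(x)=\inf\{t:P(M_n\le t)\ge\Phi(x)\}$, so that $M_n$ is distributed as $q_n(\xi)$. We measure the failure of convexity by

$$\omega_n(R)=\frac{\sqrt n}{R}\ \inf_\psi\ \sup_{|x|\le R}|q_n(x)-\psi(x)|,$$

where $\psi$ runs over convex non-decreasing functions on $[-R,R]$.

**Theorem 2.** *For every $\mu$, $\mathcal F$, $n\ge1$ and $R\ge1$,*

$$\omega_n(R)\le C\Big(\gamma_n+\frac R{\sqrt n}\Big)^{1/24}, \tag{5}$$

$$\frac1n\sum_{j=n}^{2n-1}\omega_j(R)^2\le C\Big(m_n-m_{3n}+\frac R{\sqrt n}\Big)^{1/24}. \tag{6}$$

By (5), the uniform law of large numbers, however slow, forces the fluctuations of $M_n$ to have the shape of those of a Gaussian supremum. By (6), the same is true of every fixed $\mathcal F$ at most sample sizes, since $m_n-m_{3n}\to0$. The supporting lines of $\psi$ need not correspond to members of $\mathcal F$. We have not tried to optimize the exponents.

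When $R$ is of order $\sqrt n$, a sample mean is no longer nearly normal, and we use actual sample means in place of lines. Here we can treat more than suprema. Call $M_n=Z_n/n$ a *subadditive statistic* if the $Z_n$ are symmetric measurable functions on $\mathcal X^n$, $Z_0=0$, and

$$0\le Z_{n+1}(x,z)-Z_n(x)\le1,\qquad Z_{l+n}(x',x)\le Z_l(x')+Z_n(x).$$

The suprema above are examples. So is the minimal number of unit bins needed to pack items of sizes $X_1,\dots,X_n\in[0,1]$, divided by $n$.

**Theorem 3.** *Let $0<\delta\le\frac12$, $L\ge1$ and $J=CL\delta^{-3}\log(L/\delta)$. For every $\mu$ and every subadditive statistic, the following holds for all $n$ outside at most $J$ dyadic intervals $[2^a,2^{a+1})$. There are at most $J$ measurable functions $g_j$, depending on $n$ and each of oscillation at most $1$, such that*

$$P\{M_n<\max_j\mu_ng_j\}\le e^{-Ln}, \tag{7}$$

$$P\{M_n\ge t\}\le\max_jP\{\mu_ng_j\ge t-\delta\}+e^{-Ln}\quad\text{for all real }t. \tag{8}$$

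Taking complements shows that (7) and (8) describe the lower tail as well as the upper one. All three theorems are uniform in $\mu$ and in the family or statistic. An example in section 5 shows that neither the extra observations in Theorem 1 nor the exceptional sample sizes can be dispensed with.

Section 3 contains the lemmas, of which Lemma 3 is the central one. The theorems are proved in section 4. Section 5 gives Ehrhard's inequality for sample means in Banach spaces and determines the possible limit laws of the centered supremum.

The closest earlier results restrict the size of the family. Wu [19] and Arcones [1] obtained large deviation principles under the uniform law of large numbers. The moderate deviation theorems of Ledoux [13] and Wu [19] require $\sup_f|\mu_nf-\mu f|=o(R/\sqrt n)$ in probability. Chernozhukov, Chetverikov and Kato [6] approximate $M_n$ by a Gaussian supremum without a Donsker theorem, but under entropy bounds. The nonlinear large deviation theory of Chatterjee and Dembo [5] and Austin [2] assumes a gradient of low complexity. For families that violate the uniform law, Talagrand [17] identified the limit of the discrepancy.

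## 3. Preliminaries

A bounded measurable function of $n$ variables is called *Lipschitz* if changing one variable changes it by at most $1/n$. We write $H$ for relative entropy and $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. The following facts may be found in [4]. For a Lipschitz function $T$ of $n$ independent variables and $s\ge0$,

$$P\{T-ET\ge s/\sqrt n\}\le e^{-2s^2},\qquad \operatorname{Var}T\le1/(4n). \tag{9}$$

For probability measures $\nu,\nu',P,P_0$ and bounded $W$,

$$\|\nu-\nu'\|^2\le\tfrac12H(\nu|\nu'), \tag{10}$$

$$E_PW\le H(P|P_0)+\log E_{P_0}e^W. \tag{11}$$

From (9) we obtain

$$|q_n(x)-m_n|\le C(1+|x|)/\sqrt n. \tag{12}$$

We also note that if $R\ge1$, $0<\delta\le1/10$ and $y=R/\delta$, then

$$\Phi(x+\delta)-\Phi(x)\ge\delta\varphi(4R)\ge2e^{-y^2/2}\ge\Phi(-y)\qquad(|x|\le3R). \tag{13}$$

For a bounded random variable $W$ define $\Lambda(W)=\Phi^{-1}(E\Phi(W))$. Covariance under $\mu$ is denoted by $\langle\cdot,\cdot\rangle$.

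**Lemma 1.** *If $W'\le W+b$ with $b\ge0$, then $\Lambda(W')\le\Lambda(W)+b$.*

*Proof.* The functional $\Lambda$ is monotone. The function $I=\varphi\circ\Phi^{-1}$ is concave, so

$$\frac d{ds}\Lambda(W+s)=\frac{E\,I(\Phi(W+s))}{I(E\,\Phi(W+s))}\le1.\qquad\square$$

**Lemma 2.** *Let $a$ be a measurable function on $\mathcal X$ of oscillation at most $b$. Suppose that $\int\Phi(v+a)\,d\mu=\Phi(v)$ and $(1+|v|)b\le\tau\le1$. Then $|a|\le b$, $\ \mu a=O(b\tau)$, and*

$$\mu a=\tfrac12v\langle a,a\rangle+O(b\tau^2).$$

*Proof.* We have $\inf a\le0\le\sup a$, so $|a|\le b$. Further,

$$\frac{\Phi(v+a)-\Phi(v)}{\varphi(v)}=\int_0^ae^{-vs-s^2/2}\,ds=a-\tfrac12va^2+O(b\tau^2).$$

Integration gives $\mu a=\frac12v\,\mu(a^2)+O(b\tau^2)=O(b\tau)$. Finally $v(\mu a)^2=O(b\tau^3)$. $\square$

In the next lemma we generate a sample of size $N$ together with two subsamples of size about $n$. Each subsample rejects observations at a biased rate, but the weighted average of the two rates is constant.

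**Lemma 3.** *Let $n<N$ and $\theta=1-n/N$. Let $y\ge1$, $b>0$, $\lambda_0+\lambda_1=1$ and $\lambda_j\ge\ell>0$. Put $\tau=4yb/\ell$, and assume that $N^{-1/2}\le\tau\le\theta\le\frac12$. Let $c_0,c_1$ be non-negative functions on $\mathcal F$, put $c_*=\lambda_0c_0+\lambda_1c_1$, and define*

$$W^j=\min\Big\{y,\ bn\inf_f\big(c_j(f)-\mu_nf\big)\Big\},\qquad W^*=\max\Big\{-y,\ bn\inf_f\big(c_*(f)-\mu_Nf\big)\Big\}.$$

*Then*

$$\lambda_0\Lambda(W^0)+\lambda_1\Lambda(W^1)-\Lambda(W^*)\le CbN\tau\sqrt\theta .$$

*Proof.* *Step 1: conditional values.* For a list $z$ of at most $n$ points, let $V^j(z)$ be $\Lambda(W^j)$, computed after completing $z$ to length $n$ with independent observations from $\mu$. For a longer list, use its first $n$ points. Define $V^*(z)$ in the same way, with $N$ in place of $n$. Each of the three functions satisfies

$$\Phi(V(z))=\int\Phi(V(z,x))\,\mu(dx).$$

Changing one observation changes any of $W^0,W^1,W^*$ by at most $b$. By Lemma 1, the increment $a(x)=V(z,x)-V(z)$ therefore has oscillation at most $b$.

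*Step 2: the coupling.* We build three lists, labelled $0,1,*$ and initially empty, in $N$ steps. Before a given step, let $V^0,V^1,V^*$ be their values and $a^0,a^1,a^*$ their increment functions. Put

$$\Delta=\lambda_0V^0+\lambda_1V^1-V^*.$$

We always have $V^0,V^1\le y$ and $V^*\ge-y$. So if $\Delta>0$, all three values are at most $2y/\ell$ in absolute value, and Lemma 2 applies to each. In that case define

$$u^j=-\tfrac12V^j\,(a^j+a^*-\mu a^j-\mu a^*),\qquad j=0,1.$$

If $\Delta\le0$, put $u^0=u^1=0$. In both cases let

$$u^*=\lambda_0u^0+\lambda_1u^1,\qquad w^j=u^j-u^*.$$

These functions have $\mu$-mean zero. They satisfy $|u^j|,|u^*|\le\tau/2$, $\ |w^j|\le\tau\le\theta$, and

$$\lambda_0w^0+\lambda_1w^1=0. \tag{14}$$

Now draw a point $Y$ from $(1+u^*)\mu$ and append it to list $*$. Using fresh randomness, list $j$ rejects $Y$ with probability $\theta-w^j(Y)\in[0,1]$, and otherwise appends it.

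Let $Y_i$ be the point drawn at step $i$, and let $\varepsilon_i^j$ be the indicator of its rejection by list $j$. Let $\Delta_i$ be the value of $\Delta$ after $i$ steps. We must bound $\Delta_0$.

*Step 3: the drift.* Condition on the past, and suppose $\Delta>0$. The point appended to list $j$ has sub-probability density

$$(1+u^*)(1-\theta+w^j)=1-\theta+u^j+O(\tau\theta).$$

By Lemma 2, the expected change of $V^j$ is

$$\tfrac12V^j\langle a^j,a^j\rangle+\langle a^j,u^j\rangle+O(b\tau\theta)=-\tfrac12V^j\langle a^j,a^*\rangle+O(b\tau\theta).$$

The expected change of $V^*$ is

$$\tfrac12V^*\langle a^*,a^*\rangle-\tfrac12\sum_j\lambda_jV^j\big(\langle a^j,a^*\rangle+\langle a^*,a^*\rangle\big)+O(b\tau^2).$$

The mixed terms cancel, so the expected change of $\Delta$ is

$$\tfrac12\Delta\langle a^*,a^*\rangle+O(b\tau\theta)\ge-Cb\tau\theta.$$

When $\Delta\le0$, its positive part cannot decrease. Summing over the steps gives

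$$\Delta_0\le E(\Delta_N)_++CbN\tau\theta. \tag{15}$$

*Step 4: the final value.* Fix $\eta>0$. Choose $f\in\mathcal F$, as a measurable function of $Y_1,\dots,Y_N$ alone, that attains the infimum in $W^*$ to within $\eta/n$. Since $n/N=1-\theta$, the final value of list $*$ satisfies

$$V^*\ge b\Big(nc_*(f)-(1-\theta)\sum_if(Y_i)-\eta\Big).$$

List $j$ has final length $n_j=N-\sum_i\varepsilon_i^j$. Completing it to length $n$ cannot lower the sum of $f$ over it. Truncating it to length $n$ lowers that sum by at most $(n_j-n)_+$. Hence

$$V^j\le b\Big(nc_j(f)-\sum_i(1-\varepsilon_i^j)f(Y_i)+(n_j-n)_+\Big).$$

Consequently

$$\Delta_N\le b\Big(S+\sum_j\lambda_j(n_j-n)_++\eta\Big),\qquad S=\sum_i(\lambda_0\varepsilon_i^0+\lambda_1\varepsilon_i^1-\theta)f(Y_i). \tag{16}$$

Given the past, $\varepsilon_i^j$ has mean $\theta-\mu(u^*w^j)$ and variance at most $2\theta$. Therefore

$$E|n_j-n|\le N\tau^2+\sqrt{2\theta N}\le CN\tau\sqrt\theta. \tag{17}$$

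*Step 5: the sum $S$.* The function $f$ depends on the whole sample, so we change measure. Let $P$ be the law of the procedure. Let $P_0$ be its law when each $Y_i$ is drawn from $\mu$, with the rejection rule unchanged. The chain rule gives $H(P|P_0)\le N\tau^2$.

Under $P_0$ all the $Y_i$ may be drawn in advance, and this fixes $f$. Condition on them and on the rejections before step $i$. By (14), the variable $(\lambda_0\varepsilon_i^0+\lambda_1\varepsilon_i^1)f(Y_i)\in[0,1]$ then has mean $\theta f(Y_i)$. Since $e^x\le1+x+x^2$ on $[0,1]$, we get

$$E_{P_0}e^{sS}\le e^{N\theta s^2}\qquad(0\le s\le1).$$

Take $s=\tau/\sqrt\theta$ and apply (11) to $sS_+$. As $N\tau^2\ge1$,

$$E_PS_+\le\frac{N\tau^2+\log2+N\theta s^2}{s}\le3N\tau\sqrt\theta. \tag{18}$$

Combine (15)–(18) and let $\eta\to0$. $\square$

The remaining lemmas are needed only for Theorem 3. In them $M_n$ is a subadditive statistic, and $m_n(\nu)$ is its mean under $\nu^n$. Division into blocks gives

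$$m_{Kn}(\nu)\le m_n(\nu)\quad(K=1,2,\dots),\qquad m_n(\nu)\le m_l(\nu)+l/n\quad(l\le n). \tag{19}$$

Let $m_n^+(r)$ and $m_n^-(r)$ be the supremum and infimum of $m_n(\nu)$ over $H(\nu|\mu)\le r$.

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be adapted to a filtration $(\mathcal A_i)$, and let $\kappa_i$ be the conditional law of $Y_i$ given $\mathcal A_{i-1}$. If $\pi$ is an $\mathcal A_0$-measurable probability measure and $T$ is Lipschitz, then*

$$\big|E[T(Y)\mid\mathcal A_0]-\pi^nT\big|\le\frac1n\sum_iE\big[\|\kappa_i-\pi\|\mid\mathcal A_0\big].$$

*Proof.* Let $T_i$ be $T$ with its last $n-i$ variables integrated against $\pi$. The conditional mean of $T_i-T_{i-1}$ is the integral against $\kappa_i-\pi$ of a function of oscillation at most $1/n$. Sum over $i$. $\square$

In particular $|\nu^nT-\nu'^nT|\le\|\nu-\nu'\|$. Replacing $\nu$ by $(1-\eta)\nu+\eta\mu$ and using the convexity of $H$, we find

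$$|m_n^\pm(r)-m_n^\pm((1-\eta)r)|\le\eta\qquad(0<\eta<1). \tag{20}$$

In the next two lemmas $0<\eta\le\frac14$.

**Lemma 5.** *If $T$ is Lipschitz, $H(\nu|\mu)\le r$, $r\ge\eta^2$ and $n\ge2\eta^{-3}$, then*

$$\mu^n\{|T-\nu^nT|\le2\eta\}>e^{-nr}.$$

*Proof.* Call the event $A$, and let $\nu'=(1-\eta)\nu+\eta\mu$. Lemma 4 and Chebyshev's inequality give $\nu'^n(A)\ge1-\eta/2$. Applying (11) to $1_A\log(1/\mu^n(A))$ yields

$$(1-\eta/2)\log\frac1{\mu^n(A)}\le n(1-\eta)r+\log2<(1-\eta/2)nr.\qquad\square$$

**Lemma 6.** *If $r>0$, $P\{M_n\ge t\}\ge e^{-nr}$ and $1\le l\le\eta^4n/(1+r)$, then $t\le m_l^+(r)+5\eta$.*

*Proof.* Work under the exchangeable law obtained by conditioning on $\{M_n\ge t\}$. Let $\nu_i$ be the conditional law of $X_{i+1}$ given $X_1,\dots,X_i$, and put $h_i=EH(\nu_i|\mu)$. Then $\sum_{i<n}h_i\le nr$. By exchangeability $(\nu_i)$ is a martingale, so

$$h_{i+j}-h_i=EH(\nu_{i+j}|\nu_i)\ge0.$$

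It follows that $h_i\le r'=r/(1-\eta)$ for $i\le\eta n$.

Put $B=\lceil r/\eta^3\rceil$, so that $Bl\le\eta n$. Some $i\in\{0,l,\dots,(B-1)l\}$ has $h_{i+l}-h_i\le2\eta^3$. By (10), $E\|\nu_{i+j}-\nu_i\|^2\le\eta^3$ for $0\le j<l$.

Divide the observations after the $i$-th into blocks of length $l$. Subadditivity and exchangeability give

$$E[M_l(X_{i+1},\dots,X_{i+l})\mid X_1,\dots,X_i]\ge t-(i+l)/n\ge t-\eta.$$

By Lemma 4 and Jensen's inequality, $D=(t-\eta-m_l(\nu_i))_+$ satisfies $ED^2\le\eta^3$. Thus

$$E\big[H(\nu_i|\mu)/r'+D^2/\eta^2\big]\le1+\eta.$$

Some realization therefore has $H(\nu_i|\mu)\le(1+\eta)r'\le r/(1-2\eta)$ and $m_l(\nu_i)\ge t-3\eta$. Apply (20) with $2\eta$. $\square$

**Lemma 7.** *Let $Q$ be a law on $\mathcal X^n$ with $H(Q|\mu^n)\le Ln$, and let $\nu_Q$ be the average of its marginals. For every integer $K\ge2$,*

$$m_{Kn}(\nu_Q)\le E_QM_n+\frac{3(1+L)}{\log K}.$$

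*Proof.* Symmetrization preserves $\nu_Q$ and $E_QM_n$ and does not increase the entropy. So we may assume that $Q$ is exchangeable. Let $\rho_i$ be the conditional $\mu$-density of the $i$-th coordinate given the earlier ones. Its mean is $d\nu_Q/d\mu$, and $\sum_iE\,\mu(\rho_i\log\rho_i)\le Ln$.

Form a $K\times n$ array with independent rows of law $Q$. By subadditivity, $M_{Kn}$ evaluated on the array has mean at most $E_QM_n$. Reveal the array column by column. Within each column reveal the entries, with their row numbers, in an independent uniformly random order.

When $j$ entries of column $i$ remain, the conditional density of the next entry is distributed as the average of $j$ independent copies of $\rho_i$. Split $\rho_i$ into $\min(\rho_i,A)$ and $(\rho_i-A)_+$, where $A=\sqrt K$. Use a variance bound for the first part and the triangle inequality for the second. The expected distance of the conditional law from $\nu_Q$ is then at most

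$$\tfrac12\sqrt{A/j}+E\,\mu\big((\rho_i-A)_+\big)\le\tfrac12\sqrt{A/j}+\frac{E\,\mu(\rho_i\log\rho_i)+1/e}{\log A}.$$

The average over $i$ and $j$ is at most $K^{-1/4}+2(L+1/e)/\log K\le3(1+L)/\log K$. Since $M_{Kn}$ is symmetric and Lipschitz, Lemma 4 completes the proof. $\square$

**Lemma 8.** *Let $\mathcal P$ be a non-empty convex set of probability measures absolutely continuous with respect to $\mu$. For $L>0$ and integers $n\ge1$, $K\ge2$, there is a function $g$ of oscillation at most $1$ such that*

$$P\{\mu_ng>M_n\}\le e^{-Ln},\qquad\inf_{\nu\in\mathcal P}\nu g\ge\inf_{\nu\in\mathcal P}m_{Kn}(\nu)-\frac{3(1+L)}{\log K}.$$

*Proof.* Denote the last right-hand side by $\alpha$, and let $\mathcal Q=\{Q:H(Q|\mu^n)\le Ln\}$. Consider

$$\nu g-\nu_Qg+E_QM_n,\qquad0\le g\le1,\quad(\nu,Q)\in\mathcal P\times\mathcal Q.$$

Its maximum over $g$ is $\|\nu-\nu_Q\|+E_QM_n$, which is at least $\alpha$ by Lemmas 4 and 7.

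The expression is affine in $(\nu,Q)$. It is affine and continuous in $g$ on a weak-star compact convex subset of $L^\infty(\mu)$. By the minimax theorem [11], a single $g_0$ makes it at least $\alpha$ for all $(\nu,Q)$. Put

$$g=g_0-\sup_{Q\in\mathcal Q}(\nu_Qg_0-E_QM_n).$$

Then $\nu g\ge\alpha$ on $\mathcal P$, and $E_Q(\mu_ng-M_n)\le0$ on $\mathcal Q$. If $\{\mu_ng>M_n\}$ had probability at least $e^{-Ln}$, conditioning on it would give a member of $\mathcal Q$ violating the last inequality. $\square$

## 4. Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** Put

$$N=n+k,\qquad y=R/\delta,\qquad b=\frac1{\delta^2\sqrt n},\qquad\ell=\delta^2,\qquad d=\frac y{bn}=\frac{\delta R}{\sqrt n}.$$

In Lemma 3 we then have $\tau=4R/(\delta^5\sqrt n)$. By (3),

$$\frac R{2\delta^6\sqrt n}\le\theta\le\delta^{16}.$$

For small $\delta_0$ the numerical conditions of the lemma hold, and its error term is at most $C\delta R$. Also $c_j\ge0$, because $G_n(c_j)>0$. Write $c=\lambda_0c_0+\lambda_1c_1$ and $x=\lambda_0x_0+\lambda_1x_1$.

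First suppose that both weights are at least $\delta^2$. In this case we allow $|x_j|\le2R$. Apply Lemma 3 to the thresholds $c_j+d$. On the event defining $G_n(c_j)$ we have $W^j=y$. By (13),

$$E\Phi(W^j)\ge\Phi(x_j)-\Phi(-y)\ge\Phi(x_j-\delta).$$

The lemma gives $\Lambda(W^*)\ge x-C\delta R$. Outside the event defining $G_N(c+2d)$ we have $W^*=-y$. Hence

$$G_N(c+2d)\ge\Phi(x-C\delta R)-\Phi(-y),$$

and another use of (13) proves (4).

Now suppose that one weight, say $\lambda_1$, is less than $\delta^2$. The Lipschitz function $\sup_f(\mu_nf-c_1(f))$ is non-positive with probability at least $\Phi(-R)$. By (9), it is at most $Cy/\sqrt n$ outside an event of probability $e^{-2y^2}$. Since $\lambda_1y\le\delta R$, we obtain

$$G_n(c+Cd)\ge\Phi(x_0)-e^{-2y^2}\ge\Phi(x_0-\delta).$$

Apply the first case with both thresholds equal to $c+Cd$ and both weights equal to $\frac12$. As $|x_0-x|\le2\delta^2R$, this gives (4). $\square$

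**Proof of Theorem 2.** Let $\beta$ be the quantity in brackets in (5) or (6), according to the inequality being proved. Put $\delta=\beta^{1/24}$. By (12), every $\omega_j(R)$ is at most $C$, so we may assume that $\delta$ is small. Let $k=\lceil4\delta^{-6}R\sqrt n\rceil$. Then

$$\frac kn\le5\delta^{18},\qquad\frac{k\beta}n\le\frac{5\delta^{18}R}{\sqrt n}. \tag{21}$$

Thus (3) holds with $2R$ in place of $R$, for every sample size $j\in[n,2n)$.

Let $\psi_j$ be the greatest convex minorant of $q_j$ on $[-2R,2R]$. It is non-decreasing, and $|\psi_j-m_j|\le CR/\sqrt n$ by (12). Its slope on $[-7R/4,7R/4]$ is therefore at most $C/\sqrt n$.

Apply Theorem 1 to the constant thresholds $q_j(x_0)$ and $q_j(x_1)$, and take the infimum over chords. This gives

$$q_{j+k}(x-C\delta R)\le\psi_j(x)+C\delta R/\sqrt n\qquad(|x|\le2R).$$

With the bound on the slope, we conclude that

$$q_{j+k}(x)-C\delta R/\sqrt n\le\psi_j(x)\le q_j(x)\qquad(|x|\le3R/2). \tag{22}$$

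To prove (5), put $y=R/\delta$. Choose $f$, depending measurably on the first $n$ observations, with $\mu_nf\ge M_n-1/n$. By (9), outside an event of probability $2e^{-2y^2}$,

$$\mu f\ge\mu_nf-\gamma_n-y/\sqrt n,\qquad\sum_{i=n+1}^{n+k}f(X_i)\ge k\,\mu f-y\sqrt k.$$

When these inequalities hold, (21) shows that

$$M_n-M_{n+k}\le\frac1n+\frac kn\Big(\gamma_n+\frac y{\sqrt n}\Big)+\frac{y\sqrt k}n\le\frac{C\delta R}{\sqrt n}.$$

By (13), $q_n(x)\le q_{n+k}(x+\delta)+C\delta R/\sqrt n$ for $|x|\le R$. Relation (22) and the bound on the slope now give $0\le q_n-\psi_n\le C\delta R/\sqrt n$ on $[-R,R]$. This is (5).

To prove (6), let all integrals run over $|x|\le3R/2$, and put $I_j=\int(q_j-\psi_j)\,dx$. Telescoping and (12) give

$$\sum_{j=n}^{2n-1}\int(q_j-q_{j+k})\,dx=\sum_{j=n}^{n+k-1}\int(q_j-q_{j+n})\,dx\le CkR\beta.$$

By (21) and (22), the average of the $I_j$ is at most $C\delta R^2/\sqrt n$.

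Suppose that $q_j(x)-\psi_j(x)=h$ at a point of $[-R,R]$. Then $h\le CR/\sqrt n$. Since $q_j$ is non-decreasing and $\psi_j$ has slope at most $C/\sqrt n$, the difference stays at least $h/2$ on an interval of length $h\sqrt n/C\le R/2$ to the right of $x$. Hence $I_j\ge h^2\sqrt n/C$, and so

$$\omega_j(R)^2\le C\sqrt n\,I_j/R^2.$$

Averaging over $j$ proves (6). $\square$

**Proof of Theorem 3.** Put $\eta=\delta/12$. Let $r_i=\eta^2(1-\eta)^{-i}$ for $0\le i\le s$, where $s$ is the first index with $r_s\ge L$. Then $r_s\le2L$ and $s\le1+\eta^{-1}\log(L/\eta^2)$. Let $K=2^\kappa$ be the least power of two with $\log K\ge3(2+L)/\eta$. Then $K\ge(1+2L)\eta^{-4}\ge2(s+1)$.

By (19), the quantity

$$\Sigma(a)=\sum_{i=0}^s\big(m^+_{2^a}(r_i)+m^-_{2^a}(r_i)\big)\in[0,2(s+1)]$$

is non-increasing in $a$, term by term. Call $a$ good if $a\ge\kappa$ and $\Sigma(a-\kappa)-\Sigma(a+2\kappa+1)\le\eta$. The number of other $a\ge0$ is at most $\kappa+2(s+1)(3\kappa+1)/\eta\le J$.

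Let $a$ be good and $2^a\le n<2^{a+1}$. Put $l=2^{a-\kappa}$ and $N=Kn$. By (19),

$$m_l^+(r_i)\le m_N^+(r_i)+2\eta,\qquad m_n^-(r_i)\le m_N^-(r_i)+3\eta.$$

Fix $t$ and write $p=P\{M_n\ge t\}$. Lemmas 6 and 5 respectively show that

$$p\ge e^{-nr_i}\ \Longrightarrow\ t\le m_N^+(r_i)+7\eta, \tag{23}$$

$$1-p\le e^{-nr_i}\ \Longrightarrow\ t\le m_N^-(r_i)+5\eta. \tag{24}$$

For each $i$ we apply Lemma 8 twice, with $L+1$ in place of $L$. First let $\mathcal P$ consist of one measure $\nu$ with $H(\nu|\mu)\le r_i$ and $m_N(\nu)\ge m_N^+(r_i)-\eta$. By Lemma 5, the resulting function $g_i^+$ satisfies

$$P\{\mu_ng_i^+\ge m_N^+(r_i)-4\eta\}>e^{-nr_i}. \tag{25}$$

Next let $\mathcal P=\{\nu:H(\nu|\mu)\le r_i\}$. The resulting function $g_i^-$ satisfies

$$P\{\mu_ng_i^-<m_N^-(r_i)-\eta\}\le e^{-nr_i}. \tag{26}$$

Indeed, otherwise the law $Q$ conditioned on this event would have $H(\nu_Q|\mu)\le H(Q|\mu^n)/n\le r_i$ and $\nu_Qg_i^-<m_N^-(r_i)-\eta$, contrary to Lemma 8.

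These $2(s+1)\le e^n$ functions do not depend on $t$, and they satisfy (7). To prove (8) we distinguish three cases.

(i) *$p<e^{-nr_0}$.* If $p<e^{-nr_s}$ there is nothing to prove. Otherwise $e^{-nr_i}\le p<e^{-nr_{i-1}}$ for some $i$. By (23) and (20), $t\le m_N^+(r_{i-1})+8\eta$. Then (25) gives (8) with $g_{i-1}^+$.

(ii) *$1-p<e^{-nr_0}$.* Take the largest $i\in\{1,\dots,s\}$ with $1-p<e^{-nr_{i-1}}$. Then $e^{-nr_i}\le1-p+e^{-Ln}$. By (24) and (20), $t\le m_N^-(r_i)+6\eta$. Then (26) gives (8) with $g_i^-$.

(iii) *Both $p$ and $1-p$ are at least $e^{-nr_0}$.* By (10) and Lemma 4, $m_N^+(r_0)\le m_N^-(r_0)+2\eta$. Hence (23) gives $t\le m_N^-(r_0)+9\eta$, and (26) gives (8) with $g_0^-$. $\square$

## 5. Some Applications of the Results of Section 4

Bounded random vectors in a Banach space need not satisfy the central limit theorem. Their means $\bar X_n$ nevertheless obey the following form of Ehrhard's inequality.

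**Theorem 4.** *Let $X_1,X_2,\dots$ be i.i.d. in the closed unit ball of a separable Banach space. Let $\delta,R,n,k,x_j,\lambda_j$ be as in Theorem 1. If $A_0,A_1$ are convex Borel subsets of the ball with $P\{\bar X_n\in A_j\}\ge\Phi(x_j)$, then*

$$P\Big\{\operatorname{dist}(\bar X_{n+k},\ \lambda_0A_0+\lambda_1A_1)\le\frac{C\delta R}{\sqrt n}\Big\}\ge\Phi(\lambda_0x_0+\lambda_1x_1-C\delta R).$$

*Proof.* The distance from $z$ to the convex set $\lambda_0A_0+\lambda_1A_1$ is the supremum of

$$h(z)-\lambda_0\sup_{A_0}h-\lambda_1\sup_{A_1}h$$

over linear functionals $h$ of norm at most $1$. By separability, countably many $h$ suffice for all $z$. Apply Theorem 1 to the functions $f=(1+h)/2$, with $c_j(f)=\sup_{A_j}f$. $\square$

By (9), the variables $T_n=\sqrt n\,(M_n-m_n)$ are always tight. Let $\mathcal E$ be the class of laws of $\psi(\xi)$, where $\psi$ is convex, $0\le\psi'\le\frac12$ and $E\psi(\xi)=0$.

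**Theorem 5.** *(a) Allow $\mu$ and $\mathcal F$ to depend on $n$, subject only to $\gamma_n\to0$. The laws that arise as subsequential limits of $T_n$ in this way are exactly those in $\mathcal E$.*

*(b) For any fixed $\mu$ and $\mathcal F$, there is a set of integers of density one along which every subsequential limit law of $T_n$ belongs to $\mathcal E$.*

*Proof.* Suppose that $T_n$ converges in law along a sequence on which $\omega_n(R)\to0$ for every integer $R$. Let $\psi(x)$ be the $\Phi(x)$-quantile of the limit. The functions $\sqrt n\,(q_n-m_n)$ converge to $\psi$ at its points of continuity. Being monotone and convex on a dense set, $\psi$ is convex. By (9), the limit has mean zero and $\psi(x)\le x/2+o(x)$ as $x\to\infty$. Hence $0\le\psi'\le\frac12$.

Together with (5), this proves one half of (a). For (b), inequality (6) shows that $\omega_n(R)\to0$ in density for each $R$. A diagonal choice gives one set of density one for all integers $R$.

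Conversely, let $\psi$ define a law in $\mathcal E$, and let $a_i+\sigma_ix$ be supporting lines of $\psi$ at the rational points. Take $\mu$ uniform on $\{-1,1\}$. For large $n$ let $\mathcal F$ consist of the functions

$$f_i(x)=\frac12+\frac{\sigma_ix+a_i/\sqrt n}{1+2n^{-1/4}},\qquad|a_i|\le n^{1/4}.$$

They take values in $[0,1]$, and $\gamma_n\to0$. The maximum of the retained lines converges to $\psi$ locally uniformly. So $\sqrt n\,(M_n-\frac12)$ tends in law to $\psi(\xi)$ by the central limit theorem. Its mean tends to zero by uniform integrability. $\square$

In particular, such a limit law has at most one atom, at the left end of its support, and its median does not exceed its mean. The same asymmetry persists for moderate deviations, since

$$q_n(0)-q_n(-R)\le q_n(R)-q_n(0)+4\,\omega_n(R)\,R/\sqrt n .$$

Inequality (5) and Theorem 5(a) apply to the discrepancy over any countable subclass of the convex sets or monotone sets in Theorems 5 and 6 of [16], under the hypotheses made there. The usual Gaussian approximation is not generally available for these classes. For convex sets in the cube in three dimensions, and for lower layers in the square, the associated Gaussian process is unbounded (Dudley [9]).

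**Example.** Let $n$ be even, and let $\mu$ be uniform on a finite set with many more than $n^2$ points. Let $A$ be half of this set. Take for $\mathcal F$ the indicators of the subsets of $A$ having at most $n/2$ points. With probability tending to one the observations are distinct, and then

$$M_n=\min\big(\mu_n(A),\tfrac12\big).$$

Thus $\sqrt n\,(M_n-\frac12)$ tends in law to $\frac12\min(\xi,0)$, whose quantile function in the normal scale is not convex. So (4) fails for $k=0$, and the term $\gamma_n$ cannot be removed from (5).

The conclusion of Theorem 3 also fails at this $n$, for $L=1$ and small $\delta$. The events that all observations fall in $A$, or all outside $A$, each have probability $2^{-n}\gg e^{-n}$. Hence (7) forces each $g_j$ to have mean at most $\frac12+o(1)$ on $A$ and at most $o(1)$ off $A$. Then $\mu g_j\le\frac14+o(1)$, while $M_n\to\frac12$ in probability, contradicting (8).

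## 6. Acknowledgements

The question comes from [16]. The cancellation in Step 3 of Lemma 3 is modelled on Borell's proof of Ehrhard's inequality [3] and on its stochastic formulation by van Handel [18]. Proving a discrete form of a Gaussian inequality one coordinate at a time, with third-order errors, is an idea of De, Mossel and Neeman [8]. To our knowledge, the use of biased subsampling in place of Gaussian translation is new.

Lemma 4 is a form of Marton's argument [14], Lemma 5 is the standard change of measure, and the proof of (26) follows Csiszár [7]. The conditioning device in Lemma 6 appears in Raghavendra and Tan [15] and, for large deviations, in Kozma and Samotij [12].
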